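# Large deviations at the transition for the largest eigenvalue of Weibull-like sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a $p\times n$ matrix, $p\le n$, with i.i.d. real standardized entries such that $\log\mathbb P(X_{11}^2\ge x)\sim-qx^{1-\epsilon}$, where $0<\epsilon<1$. We find the logarithmic asymptotics of the probability that the largest eigenvalue of $\mathbf X\mathbf X^\top$ exceeds $n+p+x_n$. The dimension $p$ may be fixed or may tend to infinity at any rate. The level satisfies $x_n\gg\sqrt n$ and stays beyond the spectral edge, in the sense that $\sqrt{np}/x_n$ has a limit smaller than $1/2$. A Gaussian range and a maximal jump range are separated by a transition at $x_n\asymp n^{1/(1+\epsilon)}$, and we give the rate function in all three cases. In particular, deviations on the scale of the spectrum change speed at $p\asymp n^{(1-\epsilon)/(1+\epsilon)}$. For such shapes, large entries, Gaussian fluctuations and a deformation of the spectrum can all contribute to one deviation.

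## 1 Introduction

A sum of i.i.d. variables with a stretched exponential tail can become large in two ways: all the terms move a little, or one term moves a lot. A.V. Nagaev [21] located the point where the first mechanism gives way to the second. Brosset, Klein, Lagnoux and Petit [9] described this transition at the logarithmic scale. Suppose that the terms are centered, with variance $\sigma^2$, a finite moment of some order larger than two, and upper tail $\exp(-(q+o(1))x^{1-\epsilon})$. They proved that the sum exceeds $x_n=Cn^{1/(1+\epsilon)}$ with probability $\exp(-(J(C)+o(1))x_n^2/n)$, where

$$J(C)=\inf_{0\le t\le1}\Big\{\frac{q(1-t)^{1-\epsilon}}{C^{1+\epsilon}}+\frac{t^2}{2\sigma^2}\Big\}.\tag{1}$$

For sums of vectors of fixed dimension, Gantert, Prochno and Tuchel [14] treat both sides of the transition and leave the transition itself open.

Both mechanisms are known in random matrix theory, where they occur for different classes of entries. For the Gaussian orthogonal ensemble (GOE), the largest eigenvalue deviates at a speed equal to the dimension [4], and Maïda [19] treated rank one deformations. Guionnet and Husson [16] proved universality for sharp sub-Gaussian entries, including sample covariance matrices with comparable dimensions. Other sub-Gaussian laws lead to nonuniversal rates and to localization [2, 12]. For Weibull-like entries the speed is smaller and only large entries matter. This was shown by Bordenave and Caputo [8] and Groux [15] for the spectral measure, and by Augeri [1] for the largest eigenvalue of Wigner matrices. For sample covariance matrices with fixed or slowly growing $p$ and light-tailed entries, large and moderate deviations are studied in [13, 17].

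Rectangular matrices connect these two subjects. Fix $\epsilon\in(0,1)$ and $q>0$, and let $X$ be a real random variable with

$$\mathbb EX=0,\qquad\mathbb EX^2=1,\qquad\log\mathbb P(X^2\ge x)\sim-qx^{1-\epsilon}\quad(x\to\infty).\tag{2}$$

Put $\sigma^2=\operatorname{Var}(X^2)>0$. Let $\mathbf X$ be a $p\times n$ matrix of independent copies of $X$, where $p=p_n\le n$ is either constant or tends to infinity. Write $\lambda(H)$ for the largest eigenvalue of a symmetric matrix $H$. When $p\to\infty$, the spectrum of $\mathbf X\mathbf X^\top$ ends near $n+p+2\sqrt{np}$. We study

$$P_n=\mathbb P\big(\lambda(\mathbf X\mathbf X^\top)\ge n+p+x_n\big),\qquad\text{where}\quad x_n\gg\sqrt n,\quad\frac{\sqrt{np}}{x_n}\to\tau\in[0,\tfrac12).\tag{3}$$

For $p=1$, this is the problem of [9] for the variable $X^2-1$. For $p=n$, it is the analogue of the problem of [1].

We determine the asymptotics of $\log P_n$ under (2) and (3). Consider, for instance, $p\to\infty$ and $x_n=y\sqrt{np}$ with $y>2$. The speed is $p$ when $p\ll n^{(1-\epsilon)/(1+\epsilon)}$, and it is $(np)^{(1-\epsilon)/2}$ when $p\gg n^{(1-\epsilon)/(1+\epsilon)}$. Our main result is the rate function at the critical shape, where the two mechanisms act together. To our knowledge, neither this rate function nor that of the Gaussian range with $\tau>0$ was known. We do not treat the immediate vicinity of the edge, $\tau=1/2$.

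The proof separates the entries by size, as in [1, 8, 9]. We compare the small entries with a Gaussian matrix by Lindeberg's method for a soft maximum, as in [10], but with multiplicative errors. Large deviations of Gaussian quadratic forms, as in [7], then reduce the problem to a finite-dimensional one.

Section 2 states the results. Section 3 collects known tools and computes the upper tail of a bordered GOE matrix. Section 4 treats the Gaussian range and the transition, and Section 5 treats the maximal jump range.

## 2 Main results

Assumptions (2) and (3) are in force throughout. Set $\alpha=2(1-\epsilon)$ and $a_\pm=\frac12(1\pm\sqrt{1-4\tau^2})$. For $0\le a\le1$, define

$$R_\tau(a)=\frac12\int_a^1\Big(t-\frac{\tau^2}{1-t}\Big)_+dt.\tag{4}$$

This function is constant on $[0,a_-]$ and vanishes on $[a_+,1]$. For $\tau>0$, the value
$$R_\tau(0)=\tfrac14\sqrt{1-4\tau^2}-\tfrac{\tau^2}2\log(a_+/a_-)$$
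is $\tau^2$ times the GOE rate function at $1/\tau$.

**Theorem 1 (Gaussian range).** *If $x_n\ll n^{1/(1+\epsilon)}$, then*

$$\lim_{n\to\infty}\frac n{x_n^2}\log P_n=\begin{cases}-\dfrac1{2\max\{\sigma^2,\,2+(\sigma^2-2)/p\}}&\text{if $p$ is constant},\\[3mm]-\displaystyle\min_{0\le a\le1}\Big\{\frac{a^2}{2\sigma^2}+R_\tau(a)\Big\}&\text{if }p\to\infty.\end{cases}$$

**Theorem 2 (Maximal jump range).** *If $x_n\gg n^{1/(1+\epsilon)}$, then*

$$\lim_{n\to\infty}\frac1{x_n^{1-\epsilon}}\log P_n=-q\,a_+^{1-\epsilon}.$$

Suppose that $p\to\infty$ in Theorem 1. If $\sigma^2\le2$, the minimum is the GOE value $R_\tau(0)$. If $\sigma^2>2$, this value competes with the value at the larger root of $a(1-a)=\tau^2\sigma^2/(\sigma^2-2)$, when that root is real. The first wins for $\tau$ close to $1/2$, and the second for small $\tau$. The proof of Theorem 1 uses only an upper bound on the tail of $X$. The theorem therefore also applies to sub-Gaussian entries with $\sigma>0$, provided that $x_n\le n^{1-\eta}$ for some $\eta>0$.

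To describe the transition, let $\mathbb S_p$ be the unit sphere of $\mathbb R^p$, and let $\mathbb S_\infty$ be the set of finitely supported unit vectors. For a unit vector $e$, put

$$s(e)=2+(\sigma^2-2)\sum_ie_i^4,\qquad h(e)=\max\Big\{\langle e,b\rangle^2:\sum_i|b_i|^\alpha\le1\Big\}.$$

Thus $h(e)=\max_ie_i^2$ if $\epsilon\ge1/2$, and $h(e)=\|e\|_{\alpha/(\alpha-1)}^2$ otherwise. In both cases $h(e)\le1$. For $C>0$, $a\ge0$ and $1\le p\le\infty$, set

$$j_p(a)=\inf_{e\in\mathbb S_p,\ w\ge0}\Big\{\frac{q\,w^{1-\epsilon}}{C^{1+\epsilon}}+\frac{(a-wh(e))_+^2}{2s(e)}\Big\}.\tag{5}$$

Note that $j_1(a)=a^2J(aC)$, with $J$ given by (1).

**Theorem 3 (Transition).** *If $x_n\sim Cn^{1/(1+\epsilon)}$ with $C>0$, then*

$$\lim_{n\to\infty}\frac n{x_n^2}\log P_n=\begin{cases}-j_p(1)&\text{if $p$ is constant},\\[1mm]-\displaystyle\inf_{0\le a\le1}\{j_\infty(a)+R_\tau(a)\}&\text{if }p\to\infty.\end{cases}$$

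The three terms have the following meaning in the proof. One column receives large entries of total size $w$. Together with a Gaussian fluctuation, they raise the quadratic form of $\mathbf X\mathbf X^\top$ in the direction $e$ by $ax_n$. The rest of the matrix then supplies the missing deviation at cost $R_\tau(a)$. When $\tau=0$, the infimum over $a$ equals $j_\infty(1)$. Indeed, $R_0(a)=(1-a^2)/4$, $j_\infty(1)\le1/4$, and replacing $w$ by $w/a$ in (5) gives $j_\infty(a)\ge a^2j_\infty(1)$.

The formula often reduces to the scalar function (1).

**Proposition 4.** *If $\sigma^2\ge2$, then $j_p=j_1$ for every $p$. If $\sigma^2\ge2$ or $\epsilon\ge1/2$, then*

$$\inf_{0\le a\le1}\{j_\infty(a)+R_\tau(a)\}=\min_{0\le a\le1}\{a^2J(aC)+R_\tau(a)\}.$$

*Proof.* If $\sigma^2\ge2$, a coordinate vector maximizes both $s$ and $h$, which proves both claims.

Now let $\sigma^2=2-d<2$ and $\epsilon\ge1/2$. Fix $e,w,a$ and put $m=h(e)$, so that $s(e)\le2-dm^2$. Since $j_\infty\le j_1$, it suffices to find $a'\in[0,a]$ with

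$$\frac{(a'-w)_+^2}{2\sigma^2}+R_\tau(a')\le\frac{(a-wm)_+^2}{2(2-dm^2)}+R_\tau(a).$$

If $a\le2w/d$, take $a'=a$. The inequality is trivial for $a\le w$. For $a>w$, it holds because $m\mapsto(a-wm)^2/(2-dm^2)$ is nonincreasing on $[0,1]$.

If $a>2w/d$, take $a'=2w/d$. By (4), $R_\tau(a')\le R_\tau(a)+(a^2-a'^2)/4$, so the left side is at most $R_\tau(a)+a^2/4-w^2/(2d)$. The Cauchy–Schwarz inequality gives $a^2/2\le(a-wm)^2/(2-dm^2)+w^2/d$, which concludes the proof. ∎

Some restriction is needed in Proposition 4. Take $\tau=0$ and $\sigma^2<2$, keep $Q=q/C^{1+\epsilon}<1/4$ fixed, and let $\epsilon\to0$. The right side tends to $Q-Q^2\sigma^2/2$. The choice $e=(1,1)/\sqrt2$ in $j_\infty(1)$ gives the smaller limit $Q-Q^2(1+\sigma^2/2)/2$. Thus several large entries in one column can be cheaper than a single one.

## 3 Preliminary results

For a matrix $D$, we write $\|D\|$ for the operator norm and $\|D\|_\gamma=(\sum|D_{ik}|^\gamma)^{1/\gamma}$. Hence $\|D\|\le\|D\|_2\le\|D\|_\alpha$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $n$.

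For $\rho<1$, the sphere $\mathbb S_d$ has a $\rho$-net $\mathcal N$ with at most $(3/\rho)^d$ points. For symmetric $H$,

$$\max_{u\in\mathcal N}\langle u,Hu\rangle\ge\lambda(H)-2\rho\|H\|.\tag{6}$$

We use four known results.

**(F1)** [22] A convex 1-Lipschitz function of independent variables bounded by $K_0$ differs from its median by more than $t$ with probability at most $4\exp(-t^2/(16K_0^2))$.

**(F2)** [18] A $p\times d$ matrix with i.i.d. centered entries has expected norm at most $c(\sqrt p+\sqrt d)$, where $c$ depends only on a bound for the fourth moment.

**(F3)** [4, 5] Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/N$. Then $\lambda(W)$ satisfies a large deviation principle with speed $N$. The rate is $I(u)=\frac12\int_2^u\sqrt{t^2-4}\,dt$ for $u\ge2$, and is infinite for $u<2$. The spectral measure of $W$ leaves any fixed weak neighborhood of the semicircle law with probability at most $e^{-cN^2}$ for large $N$.

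**(F4)** [3, 11, 20, 23] Suppose that $p\to\infty$ and $p/n\to\kappa^2\in[0,1]$. In probability, the largest eigenvalue of $(\mathbf X\mathbf X^\top-n-p)/\sqrt{np}$ tends to $2$. Its spectral measure tends to the law $\nu$ on $[-2,2]$ such that
$$\int\frac{\nu(dt)}{\theta+1/\theta-t}=\frac1{\theta+\kappa}\qquad(\theta>1).$$

We shall need (4) at levels other than $1$. For $r>2\tau$ and $a\in\mathbb R$, put

$$a_+(r)=\frac{r+\sqrt{r^2-4\tau^2}}2,\qquad R(a,r)=\frac12\int_{a\wedge r}^r\Big(t-\frac{\tau^2}{r-t}\Big)_+dt.$$

The function $R$ is continuous and nonincreasing in $a$. It is positive exactly when $a<a_+(r)$. The next lemma is a version of the result of [19] in which the corner of the matrix is prescribed.

**Lemma 5 (Bordered GOE).** *Fix $\tau>0$, $r>2\tau$, $a\in\mathbb R$, $\zeta>0$ and an integer $\ell\ge1$. Let $N,V\to\infty$ with $N/V\to\tau^2$. Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1/V$. Let $G$ be an independent $N\times\ell$ matrix with i.i.d. $\mathcal N(0,1/V)$ entries, and put*

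$$H_a=\begin{pmatrix}aI_\ell&G^\top\\G&W\end{pmatrix}.$$

*Then the events $\{\lambda(H_a)\ge r\}$ and $\{\lambda(H_a)\ge r,\ \max_i|W_{ii}|\le\zeta\}$ both have probability $\exp(-VR(a,r)+o(V))$. If $a>a_+(r)$, both probabilities tend to one.*

*Proof.* Divide the matrix by $\sqrt{N/V}$. By monotonicity in $a$ and $r$ and continuity of $R$, we may assume that $V=N$ and $\tau=1$. Let $m(z)=(z-\sqrt{z^2-4})/2$ be the Stieltjes transform of the semicircle law, so that $a_+(r)=r-m(r)$. Put $d=r-a$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W$.

On $\{\lambda_1<r\}$, the Schur complement formula shows that $\lambda(H_a)\ge r$ if and only if $\lambda(G^\top(r-W)^{-1}G)\ge d$. Given $W$, the quadratic form of this $\ell\times\ell$ matrix at a fixed unit vector has the law of

$$Q=\frac1N\sum_i\frac{g_i^2}{r-\lambda_i},\qquad g_i\text{ i.i.d. }\mathcal N(0,1).$$

Since $Q\to m(r)$ in probability, the lemma holds when $d<m(r)$. The case $d=m(r)$ will follow by monotonicity, so assume that $d>m(r)$.

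*A variational identity.* Put $f(z)=\frac12\int_z^r(d-m(t))\,dt$ and $z_0=d+1/d$. We claim that

$$\min_{2\le u\le r}\Big\{I(u)+\max_{u\le z\le r}f(z)\Big\}=R(a,r).\tag{7}$$

We have $f'=(m-d)/2$ and $(I+f)'=(1/m-d)/2$. If $d\le1$, then $f$ is maximal at $z_0$ and $I+f$ is nondecreasing, so the left side of (7) is $f(z_0)$. If $d>1$, then $f$ decreases, and the left side is $(I+f)(z_0\wedge r)$. In both cases its derivative with respect to $d$ is $\frac12(r-d-1/d)_+$. It vanishes at $d=m(r)$, and integration gives (7).

*Upper bound.* Apply (6) to the positive matrix $G^\top(r-W)^{-1}G$, using a net of fixed size. By continuity of $R$, it is enough to bound the probability that $\lambda_1\ge r$ or $Q\ge d$. For $\lambda_1<z\le r$, Chernoff's inequality gives

$$\mathbb P(Q\ge d\mid W)\le e^{-N(r-z)d/2}\prod_i\Big(\frac{r-\lambda_i}{z-\lambda_i}\Big)^{1/2}.$$

Fix $\delta>0$. By (F3), outside an event of probability $e^{-cN^2}$, the right side is at most $e^{-N(f(z)-\delta)}$ whenever $\lambda_1\le z-\delta$.

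Now split according to the position of $\lambda_1$ relative to a finite grid of $[2,r]$. For each cell, use (F3) and the best $z$ at distance at least $\delta$ to its right. If there is no such $z$, use the trivial conditional bound $1$. As the mesh and $\delta$ tend to zero, the resulting exponent tends to the left side of (7).

*Lower bound.* We may take $\ell=1$. For $u\ge2$, let $\mathcal E_u$ be the event that $|\lambda_1-u|\le\delta$, that $\|W\|\le L$, and that the spectral measure lies in a small neighborhood of the semicircle law. For large $L$, (F3) gives $\mathbb P(\mathcal E_u)\ge e^{-NI(u)+o(N)}$. If $d\ge1/m(r)$, then $R(a,r)=I(r)$, and the event $\mathcal E_{r+\delta}$ suffices.

Otherwise, fix $2\le u<z<r$ and condition on $W\in\mathcal E_u$, with $\delta$ small. For $i\ge2$, change the variance of $g_i$ to $(r-\lambda_i)/(z-\lambda_i)$. Under the new law, the sum $Q'$ of the corresponding terms of $Q$ concentrates near $m(z)$. The density of the old law with respect to the new one is

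$$e^{-N(r-z)Q'/2}\prod_{i\ge2}\Big(\frac{r-\lambda_i}{z-\lambda_i}\Big)^{1/2}.$$

The independent variable $g_1$ supplies the missing amount $(d-m(z))_+$, plus a small margin. Letting $\delta$, the margin and the neighborhood shrink, we obtain the lower bound with exponent

$$I(u)+\frac12\int_z^r(m(z)-m(t))\,dt+\frac12(r-u)(d-m(z))_+.$$

If $d<1$, take $u=2$ and $z=z_0$. If $1\le d<1/m(r)$, take $u=z_0$ and let $z\downarrow z_0$. In both cases we recover (7).

Finally, $\{\lambda(H_a)\ge r\}\cap\mathcal E_u$ is invariant under $(W,G)\mapsto(OWO^\top,OG)$ for orthogonal $O$. On this event, $\|W\|\le L$, and we may assume that $|\operatorname{Tr}W|\le\zeta N/2$. By concentration on the sphere, $\max_i|W_{ii}|\le\zeta$ then has conditional probability tending to one. ∎

## 4 Proof of Theorems 1 and 3

From now on, write

$$x=x_n,\qquad V=x^2/n,\qquad v=\min(V,x^{1-\epsilon}).$$

Then $v\to\infty$ and $p/V\to\tau^2$. For large $n$, we have $p\le V$ and $p\le x$. The first three subsections will also be used for Theorem 2.

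### 4.1 Reduction to finitely many large entries

Let $K=(\log n)^{2/\alpha}$, and let $B$ be the matrix with entries $X_{ik}\mathbf 1_{|X_{ik}|>K}$. By (2), for every $q'<q$,
$$\mathbb E\big[e^{q'|X|^\alpha};|X|>K\big]\le e^{-c\log^2n}.$$
Hence $B=0$ with probability tending to one. Moreover, for large $n$,

$$\mathbb P(\|B\|_\alpha^\alpha\ge u)\le2e^{-q'u}\qquad\text{for all }u\ge0.\tag{8}$$

Form $\overline{\mathbf X}$ by replacing each entry of $\mathbf X$ of modulus larger than $K$ by an independent variable with law $\mathcal L(X\mid|X|\le K)$. The matrix $\overline{\mathbf X}$ has i.i.d. entries and is independent of $B$. Let $Y$ be obtained from it by centering the entries and normalizing their variance to one.

For large $n$, we have $\|Y-\overline{\mathbf X}\|\le n^{-9}$ and $|Y_{ik}|\le2K$. Each moment of $Y_{11}$ is bounded in $n$, and $\sigma_n^2:=\operatorname{Var}(Y_{11}^2)\to\sigma^2$.

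For $\delta>0$, let $B_\delta$ be the matrix that keeps only the entries of $B$ with $B_{ik}^2>\delta x$.

**Lemma 6.** *Fix $M,\zeta>0$. For all small enough $\delta>0$, the following holds for large $n$ on the event $\{\|B\|_\alpha^\alpha\le Mv\}$. The matrix $B_\delta$ has at most $M\delta^{\epsilon-1}$ nonzero entries, and*

$$\mathbb P\Big(\big|\lambda(\mathbf X\mathbf X^\top)-\|Y+B_\delta\|^2\big|>\zeta x\ \Big|\ B\Big)\le4e^{-Mv}.$$

*If $p=o(x)$, one may replace $\|Y+B_\delta\|^2$ by $\lambda(YY^\top+B_\delta B_\delta^\top)$.*

*Proof.* The bound on the number of entries follows from $v\le x^{1-\epsilon}$. So do the bounds

$$\|B_\delta\|^2\le M^{1/(1-\epsilon)}x,\qquad\|B-B_\delta\|_2^2\le(\delta x)^\epsilon Mv\le M\delta^\epsilon x.$$

The matrix $B$ has at most $Mv$ nonzero entries. Let $\mathcal C$ be the set of columns that contain them. Write

$$\mathbf X=Y+B_\delta+\Delta+(\overline{\mathbf X}-Y),$$

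where $\Delta$ is $B-B_\delta$ minus the restriction of $\overline{\mathbf X}$ to the support of $B$. Then $\Delta$ is supported in the columns $\mathcal C$. Since $K^2v=o(x)$,

$$\|\Delta\|\le(M\delta^\epsilon x)^{1/2}+o(\sqrt x).$$

The term $\overline{\mathbf X}-Y$ changes the squared norm by $o(x)$.

Let $Y_{\mathcal C}$ be the submatrix of $Y$ with columns $\mathcal C$. By (F1) and (F2), with conditional probability at least $1-4e^{-Mv}$,

$$\|Y_{\mathcal C}\|\le c\big(\sqrt p+K\sqrt{Mv}\big)=c\sqrt p+o(\sqrt x).$$

On this event, adding $\Delta$ changes $(Y+B_\delta)(Y+B_\delta)^\top$ in norm by at most

$$2(\|Y_{\mathcal C}\|+\|B_\delta\|)\|\Delta\|+\|\Delta\|^2.$$

This is less than $\zeta x/2$ when $\delta$ is small and $n$ is large. If $p=o(x)$, then also $\|YB_\delta^\top\|\le\|Y_{\mathcal C}\|\|B_\delta\|=o(x)$, which gives the last assertion. ∎

### 4.2 Comparison with a Gaussian matrix

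Put $T=(YY^\top-n)/x$. Let $Z$ be a symmetric $p\times p$ matrix, independent of $B$, whose entries on and above the diagonal are independent centered Gaussian variables. Their variance is $1/V$ off the diagonal and $\sigma_n^2/V$ on it. The matrices $T$ and $Z$ have the same covariance, and for a unit vector $u$,
$$\operatorname{Var}\langle u,Zu\rangle=(s(u)+o(1))/V,$$
uniformly in $u$.

**Proposition 7.** *Suppose that $x\le n^{1-\eta}$ for some $\eta>0$. Fix $M,L,\zeta>0$. For large $n$, for all $r\in\mathbb R$ and all symmetric $A$ with $\|A\|\le L$,*

$$\mathbb P(\lambda(T+A)\ge r+\zeta)\le e^{\zeta v}\big(\mathbb P(\lambda(Z+A)\ge r)+2e^{-Mv}\big).$$

*The same inequality holds with $T$ and $Z$ exchanged.*

*Proof.* Write $T=\sum_{k=1}^nU_k$, where $U_k=(y_ky_k^\top-I)/x$ and $y_k$ is the $k$-th column of $Y$. Write $Z=\sum_{k=1}^nU_k'$, where the $U_k'$ are i.i.d. centered Gaussian matrices with the covariance of $U_1$.

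Let $U$ be one of these matrices, let $u$ be a unit vector, and put $\xi=x\langle u,Uu\rangle$. Hoeffding's lemma gives $\mathbb Ee^{\langle u,y_k\rangle^2/(16K^2)}\le\sqrt2$, and Rosenthal's inequality gives $\mathbb E\langle u,y_k\rangle^{12}\le c$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(1+|\xi|^3)e^{t|\xi|}\big]\le c\qquad(0\le t\le n^{-\eta/2}).\tag{9}$$

This bound is immediate when $U$ is Gaussian. In particular, $\mathbb Ee^{\pm t\xi}\le e^{ct^2}$. Chernoff's inequality with $t=x/n$ and a union bound over a $1/4$-net give, for $L'$ large enough,

$$\mathbb P(\|T\|>L')+\mathbb P(\|Z\|>L')\le e^{-MV}.\tag{10}$$

*Smoothing.* Choose a $\rho$-net $\mathcal N$ with $2\rho(L+L')\le\zeta/4$. Let $\varphi:\mathbb R\to[-M,0]$ be smooth, equal to $-M$ on $(-\infty,r+\zeta/4]$ and to $0$ on $[r+3\zeta/4,\infty)$. Its derivatives can be bounded independently of $r$. Put $\beta=\Lambda V$, where $\Lambda$ is a constant larger than $1$, $\|\varphi'\|_\infty$ and $4\zeta^{-1}\log(3/\rho)$. Define

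$$F(H)=\frac1\beta\log\sum_{u\in\mathcal N}e^{\beta\langle u,Hu\rangle},\qquad\Phi(H)=e^{v\varphi(F(H))}.$$

We always have $F(H)\le\lambda(H)+\zeta/4$. By (6), we also have $F(H)\ge\lambda(H)-\zeta/4$ when $\|H\|\le L+L'$. Therefore, for $H=T+A$ and for $H=Z+A$,

$$\mathbb P(\lambda(H)\ge r+\zeta)-e^{-Mv}\le\mathbb E\Phi(H)\le\mathbb P(\lambda(H)\ge r)+e^{-Mv}.$$

It remains to prove that $\log\mathbb E\Phi(T+A)-\log\mathbb E\Phi(Z+A)=o(v)$, uniformly in $A$ and $r$.

*Replacement.* Fix $H$ and put $\omega(u)=\langle u,Uu\rangle$. For $0\le t\le1$, let $\langle\cdot\rangle_t$ denote the average over $\mathcal N$ with weights proportional to $e^{\beta\langle u,(H+tU)u\rangle}$. The $j$-th derivative of $t\mapsto F(H+tU)$ is $\beta^{j-1}$ times the $j$-th cumulant of $\omega$ under $\langle\cdot\rangle_t$. Since $1\le v\le\beta$, the chain rule and Hölder's inequality give

$$\Big|\frac{d^3}{dt^3}\Phi(H+tU)\Big|\le c\,v\beta^2\,\Phi(H+tU)\,\langle|\omega|^3\rangle_t.$$

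Put $\mu=\langle e^{\beta|\omega|}\rangle_0\ge1$. Jensen's inequality gives $\mu^{-1}\le\langle e^{\beta t\omega}\rangle_0\le\mu$. As $v\|\varphi'\|_\infty\le\beta$, it follows that

$$\mu^{-1}\Phi(H)\le\Phi(H+tU)\le\mu\,\Phi(H),\qquad\langle|\omega|^3\rangle_t\le\mu\langle|\omega|^3e^{\beta|\omega|}\rangle_0.$$

Increasing functions of $|\omega|$ are positively correlated, so

$$\mu^2\langle|\omega|^3e^{\beta|\omega|}\rangle_0\le\langle|\omega|^3e^{3\beta|\omega|}\rangle_0.$$

The average $\langle\cdot\rangle_0$ does not depend on $U$, and $3\beta/x=3\Lambda x/n\le n^{-\eta/2}$. By (9), the expected remainder in the second order Taylor expansion of $\Phi(H+U)$ is at most $cv\beta^2x^{-3}\Phi(H)$. Also $\mathbb E\Phi(H+U)\ge\Phi(H)/\mathbb E\mu\ge c\,\Phi(H)$.

The terms of order at most two have the same expectation for $U_k$ and $U_k'$. Now take for $H$ the sum of $A$ and the other $n-1$ summands, and integrate over it. Replacing $U_k$ by $U_k'$ changes $\log\mathbb E\Phi$ by at most $cv\beta^2x^{-3}$. The total change is at most

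$$cnv\beta^2x^{-3}=c\Lambda^2vx/n=o(v).\qquad∎$$

Suppose that $x\le n^{1-\eta}$, so that $p=o(x)$. Put $A=B_\delta B_\delta^\top/x$ and $P_n(B)=\mathbb P(\lambda(\mathbf X\mathbf X^\top)\ge n+p+x\mid B)$. Lemma 6 and Proposition 7 show that, on $\{\|B\|_\alpha^\alpha\le Mv\}$,

$$\begin{aligned}P_n(B)&\le e^{\zeta v}\big(\mathbb P(\lambda(Z+A)\ge1-2\zeta\mid B)+6e^{-Mv}\big),\\P_n(B)&\ge e^{-\zeta v}\,\mathbb P(\lambda(Z+A)\ge1+3\zeta\mid B)-6e^{-Mv}.\end{aligned}\tag{11}$$

### 4.3 The Gaussian matrix with a sparse perturbation

Let $\mathbb S=\mathbb S_p$ if $p$ is constant, and $\mathbb S=\mathbb S_\infty$ otherwise. For $w\ge0$ and $r>2\tau$, set

$$\gamma_w(a)=\inf_{e\in\mathbb S}\frac{(a-wh(e))_+^2}{2s(e)},\qquad\Gamma(w,r)=\begin{cases}\gamma_w(r)&\text{if }\tau=0,\\\displaystyle\min_{0\le a\le r}\{\gamma_w(a)+R(a,r)\}&\text{if }\tau>0.\end{cases}$$

Since $s(e)$ lies between $\sigma^2$ and $2$, these functions are continuous. Since $h\le1$, we have $\Gamma(w,r)>0$ whenever $w<a_+(r)$.

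**Proposition 8.** *Fix $w\ge0$ and $r>2\tau$.*

1. *For each fixed $k$, uniformly over $p\times n$ matrices $D$ with at most $k$ nonzero entries and $\|D\|_\alpha^2\le w$,*
$$\mathbb P(\lambda(Z+DD^\top)\ge r)\le e^{-V\Gamma(w,r)+o(V)}.$$
2. *For each $\zeta>0$, there is a fixed finitely supported vector $b\ge0$ with $\|b\|_\alpha^2=w$ and the following property. For large $n$ and all vectors $b'$ with the same support as $b$ and $|b_i'|\ge b_i$,*
$$\mathbb P(\lambda(Z+b'b'^\top)\ge r)\ge e^{-V(\Gamma(w,r)+\zeta)}.$$
3. *If $w>a_+(r)$ and $e_1$ is the first coordinate vector, then $\mathbb P(\lambda(Z+we_1e_1^\top)\ge r)\to1$.*

*Proof.* (1) Put $A=DD^\top$, and let $D_j$ be the columns of $D$. Since $\alpha<2$, every unit vector $e$ satisfies

$$\langle e,Ae\rangle=\sum_j\langle e,D_j\rangle^2\le h(e)\sum_j\|D_j\|_\alpha^2\le h(e)\|D\|_\alpha^2\le wh(e).$$

Let $S$ be a set of $o(V)$ indices, and let $(Z+A)_S$ be the corresponding principal submatrix. A net of fixed mesh in $\mathbb S_{|S|}$ has $e^{o(V)}$ points. The norm bound (10) holds for $Z$ without any restriction on $x$. Combining it with (6) and the Gaussian tail bound, and letting the mesh tend to zero, we get

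$$\mathbb P(\lambda((Z+A)_S)\ge a)\le e^{-V\gamma_w(a)+o(V)},\tag{12}$$

uniformly in $D$. If $\tau=0$, we can take $S=\{1,\dots,p\}$, and (1) follows.

Let $\tau>0$ and fix a small $\delta>0$. The probability that at least $k'$ diagonal entries of $Z$ exceed $\delta$ in modulus is at most $(2pe^{-\delta^2V/(2\sigma_n^2)})^{k'}$. This is negligible for a large fixed $k'$. Otherwise, some set $S$ of $\ell=k+k'$ indices contains all these entries and all nonzero rows of $D$. There are at most $p^\ell=e^{o(V)}$ such sets, so we may fix $S$.

Form $Z'$ by replacing the diagonal entries of $Z$ outside $S$ by independent $\mathcal N(0,2/V)$ variables. With probability tending to one, all the new entries are at most $\delta$ in modulus. Hence

$$\mathbb P\Big(\lambda(Z+A)\ge r,\ \max_{i\notin S}|Z_{ii}|\le\delta\Big)\le2\,\mathbb P(\lambda(Z'+A)\ge r-2\delta).$$

If $\lambda((Z+A)_S)\le a$, then $Z'+A\le H_a$ in the sense of quadratic forms. Here $H_a$ is the matrix of Lemma 5, and its random blocks are independent of $Z_S$. Split according to the position of $\lambda((Z+A)_S)$ relative to a finite grid of $[0,r]$, and apply (12) and Lemma 5. Letting the mesh and $\delta$ tend to zero gives the exponent $\Gamma(w,r)$.

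(2) Choose $r'>r$ close to $r$. Choose $a$ and $e\ge0$ nearly optimal in the definition of $\Gamma(w,r')$, with $a=r'$ if $\tau=0$. Let $S$ be the support of $e$. Take $b\ge0$, supported in $S$, with $\|b\|_\alpha^2=w$ and $\langle e,b\rangle^2=wh(e)$.

The law of $Z$ is invariant under conjugation by diagonal sign matrices, so we may assume that $b'\ge b$. Then

$$\mathbb P\big(\langle e,(Z+b'b'^\top)e\rangle\ge a\big)\ge\exp\Big(-V\frac{(a-wh(e))_+^2}{2s(e)}+o(V)\Big).$$

This proves (2) when $\tau=0$.

If $\tau>0$, compress $Z+b'b'^\top$ to the space spanned by $e$ and the coordinates outside $S$. Apart from its diagonal, the result is the matrix of Lemma 5 with $\ell=1$. Its corner is $\langle e,(Z+b'b'^\top)e\rangle$, which is independent of all its other entries. The remaining diagonal entries are independent of the rest, and their maximum modulus tends to zero in probability. Apply Lemma 5 at level $r'$, to the event on which $\max_i|W_{ii}|\le(r'-r)/2$. This contributes the factor $e^{-VR(a,r')+o(V)}$ and proves (2).

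(3) Note that $Z_{11}\to0$ in probability. This suffices when $\tau=0$. When $\tau>0$, use the same compression with $e=e_1$, and the last assertion of Lemma 5. ∎

### 4.4 Conclusion

In Theorems 1 and 3, we have $x\le n^{1-\epsilon/2}$ and $v\ge cV$ for large $n$. Thus (11) applies, and its additive errors are negligible when $M$ is large. Let

$$\chi=\lim x^{1-\epsilon}/V.$$

This limit is $\infty$ in Theorem 1 and $C^{-1-\epsilon}$ in Theorem 3. With the convention $\infty\cdot0=0$, we prove that

$$\lim\frac1V\log P_n=-\inf_{w\ge0}\big\{\chi qw^{1-\epsilon}+\Gamma(w,1)\big\}.\tag{13}$$

*Upper bound.* By (8), we may discard the event $\{\|B\|_\alpha^\alpha>Mv\}$. On its complement, $\|B\|_\alpha^2/x$ is bounded.

If $\chi=\infty$, this ratio tends to zero. Hence $B_\delta=0$ for large $n$, and we apply (11) and Proposition 8(1) with $w=0$.

If $\chi<\infty$, cover the range of the ratio by finitely many intervals $[w,w+\zeta]$. By (8), (11) and Proposition 8(1), each interval contributes at most

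$$\exp\Big(-V\big[\chi q'w^{1-\epsilon}+\Gamma(w+\zeta,1-2\zeta)-\zeta-o(1)\big]\Big)+6e^{-(M-\zeta)v}.$$

Let $\zeta\to0$, then $q'\to q$ and $M\to\infty$.

*Lower bound.* Fix $w\ge0$, with $w=0$ if $\chi=\infty$. Take $b$ from Proposition 8(2), at level $r=1+3\zeta$. Consider the event that

$$b_i\sqrt x\le|X_{i1}|\le(b_i+1)\sqrt x\qquad\text{whenever }b_i>0,$$

and that all other entries of $\mathbf X$ are at most $K$ in modulus. This event is determined by $B$. By (2), its probability is $\exp(-V\chi qw^{1-\epsilon}+o(V))$.

For large $M$ and small $\delta$, on this event we have $\|B\|_\alpha^\alpha\le Mv$ and $B_\delta=B$. Moreover, $A=b'b'^\top$ with $b'$ as in Proposition 8(2). That proposition and (11) give the lower bound in (13) when $\zeta\to0$.

For $\chi=C^{-1-\epsilon}$, formula (13) is Theorem 3, by (5) and the remark on $\tau=0$ that follows the theorem.

For $\chi=\infty$, we have $\gamma_0(a)=a^2/(2\sup_{\mathbb S}s)$. The supremum is $\max\{\sigma^2,2+(\sigma^2-2)/p\}$ for constant $p$, and $\max\{\sigma^2,2\}$ when $p\to\infty$. In the second case, if $\sigma^2<2$, both $\Gamma(0,1)$ and the minimum in Theorem 1 equal $R_\tau(0)$, because $R_\tau(a)\ge R_\tau(0)-a^2/4$. If $\sigma^2\ge2$, they agree by definition for $\tau>0$, and both equal $1/(2\sigma^2)$ for $\tau=0$. This proves Theorem 1. ∎

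## 5 Proof of Theorem 2

Here $v=x^{1-\epsilon}=o(V)$. Proposition 7 does not cover the case where $x$ is close to $n$ or larger. In that case we use concentration around the value given by the next lemma. For comparable dimensions, this value is the familiar location of an outlier under a finite rank perturbation [6].

**Lemma 9.** *Fix $r>2\tau$ and $k$. Let $D=D_n$ be deterministic $p\times n$ matrices with at most $k$ nonzero entries and $\|D\|^2/x\to w<\infty$. Then $\mathbb P(\|Y+D\|^2<n+p+rx)$ tends to $1$ if $w<a_+(r)$, and to $0$ if $w>a_+(r)$.*

*Proof.* Permute rows and columns so that $D$ is supported in an upper left block $D_0$ of size $(k\wedge p)\times k$. Write

$$Y+D=\begin{pmatrix}D_0+Y_0&Y_1\\Y_2&Y'\end{pmatrix},\qquad z=n+p+rx.$$

The conclusions of (F4) hold for $Y'$, since $\|Y-\mathbf X\|\le n^{-9}$ with probability tending to one. If $p$ is constant, the entries of $Y'Y'^\top-n$ are $O(\sqrt n)$ in probability. In either case, with probability tending to one, the eigenvalues $\lambda_i$ of $Y'Y'^\top$ satisfy $z-\lambda_i\ge cx$. Put

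$$G_1=(z-Y'Y'^\top)^{-1},\qquad G_2=I+Y'^\top G_1Y'.$$

The inequality $\|Y+D\|^2<z$ holds if and only if the matrix $\begin{pmatrix}zI&Y+D\\(Y+D)^\top&I\end{pmatrix}$ is positive definite. By the Schur complement formula, this is equivalent to positive definiteness of

$$\begin{pmatrix}x^{-1}(z-Y_1G_2Y_1^\top)&x^{-1/2}(D_0+Y_0+Y_1Y'^\top G_1Y_2)\\ *&I-Y_2^\top G_1Y_2\end{pmatrix},\tag{14}$$

where the star denotes the transposed block. We have

$$\|G_2\|_2^2\le n+cpz^2/x^2=o(x^2),\qquad\|G_1\|_2^2\le cp/x^2=o(1),\qquad\|Y'^\top G_1\|_2^2\le cpz/x^2=o(x).$$

The blocks $Y_0,Y_1,Y_2,Y'$ are independent, and their entries have bounded fourth moments. Chebyshev's inequality given $Y'$ shows that (14) differs by $o(1)$, in probability, from

$$\begin{pmatrix}c_1I&D_0/\sqrt x\\ *&c_2I\end{pmatrix},\qquad c_1=\frac{z-\operatorname{Tr}G_2}x,\quad c_2=1-\operatorname{Tr}G_1.$$

It remains to show that $c_1$ and $c_2$ have positive limits whose product is $a_+(r)$.

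If $\tau=0$, then $\operatorname{Tr}G_1\to0$ and $\operatorname{Tr}G_2=n-k+\sum_i\lambda_i/(z-\lambda_i)=n+o(x)$. The limits are therefore $r=a_+(r)$ and $1$.

If $\tau>0$, pass to a subsequence with $p/n\to\kappa^2$. Put $\theta=a_+(r)/\tau$, so that $r/\tau=\theta+1/\theta$. By (F4),

$$\operatorname{Tr}G_1=\sqrt{\frac pn}\Big(\frac1{\theta+\kappa}+o(1)\Big),\qquad\frac zn\to(\theta+\kappa)\Big(\frac1\theta+\kappa\Big).$$

Since $\operatorname{Tr}G_2=n-p+z\operatorname{Tr}G_1$, we obtain $c_1\to\tau(\theta+\kappa)$ and $c_2\to\theta/(\theta+\kappa)$. Their product is $\tau\theta=a_+(r)$. ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume either that $x\le n^{1-\epsilon/2}$ for all $n$, or that $x>n^{1-\epsilon/2}$ for all $n$. We call these the first and the second case.

*Upper bound.* Fix $0<w<a_+$. By (8),

$$\mathbb P(\|B\|_\alpha^2>wx)\le2e^{-q'w^{1-\epsilon}v}.$$

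We show that, for every large $M$, we have $P_n(B)\le e^{-(M-1)v}$ on $\{\|B\|_\alpha^2\le wx\}$ when $n$ is large. Choose $\zeta\in(0,1/2)$ so small that $1-2\zeta>2\tau$ and $w<a_+(1-2\zeta)$.

In the first case, the claim follows from (11) and Proposition 8(1), because $\Gamma(w,1-2\zeta)>0$ and $V\gg v$.

In the second case, apply Lemma 9 along arbitrary sequences of admissible matrices $B_\delta$. It shows that, for large $n$ and uniformly in $B$, the conditional median of $\|Y+B_\delta\|$ is at most $(n+p+(1-2\zeta)x)^{1/2}$. By (F1),

$$\mathbb P\big(\|Y+B_\delta\|^2\ge n+p+(1-\zeta)x\bigm|B\big)\le4\exp\Big(-\frac{cx^2}{(n+x)K^2}\Big).$$

Since $(1+\epsilon)(1-\epsilon/2)>1$, we have $x^2/((n+x)K^2)\gg v$. Lemma 6 now gives the claim.

Letting $M\to\infty$, $q'\to q$ and $w\uparrow a_+$ proves the upper bound.

*Lower bound.* Fix $w>a_+$ and a small $\zeta>0$ with $w>a_+(1+3\zeta)$. Consider the event that $wx\le X_{11}^2\le2wx$ and that all other entries are at most $K$ in modulus. By (2), its probability is $e^{-(q+o(1))w^{1-\epsilon}v}$.

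Take $M$ large and $\delta<w$, so that $B_\delta=B$ on this event. In the first case, (11) and Proposition 8(3) give $P_n(B)\ge e^{-\zeta v}/2$ for large $n$. In the second case, Lemmas 6 and 9 give $P_n(B)\ge1/2$. Letting $\zeta\to0$ and $w\downarrow a_+$ completes the proof. ∎
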